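# Sampled second-order corrections and the evaluation complexity of the minimax problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimax problem; Second-order correction; Trust region; Evaluation complexity; Randomized algorithm; Lower bound

**Abstract.** We determine how many values and gradients of single components a randomized method needs to minimize the maximum of $p$ functions with $L$-Lipschitz gradients. The bounds are worst-case over all dimensions, the size of the gradients is not restricted, and subproblems are solved exactly at no charge. For nonconvex problems with initial gap $\Gamma$, put $K=L\Gamma/\varepsilon^2$. For $p\ge16$ and large $K$, finding a point whose SQP step (with matrix $LI$) has length at most $\varepsilon/L$ takes $\Theta(p+p^{2/3}K)$ gradients, and $\Theta(pK)$ evaluations if values are counted too. For convex problems on a ball of radius $R$, put $Q=LR^2/\varepsilon$. For large $Q$ and up to logarithmic factors, an $\varepsilon$-optimal point takes $p+\sqrt{pQ}$ gradients, and $pQ^{1/3}+\sqrt{pQ}$ evaluations if values are counted too. The last result attains a lower bound of Carmon, Jambulapati, Jin and Sidford for every $p$. The gradient bounds are attained by repeatedly solving the second-order correction subproblem and evaluating one gradient, drawn according to its multipliers.

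## 1. Introduction

We are concerned with the finite minimax problem

$$\min_{x\in X}F(x)=\max_{i\in P}f_i(x),\tag{1.1}$$

where $P=\{1,\dots,p\}$, $p\ge2$, the set $X\subseteq\mathbf R^n$ is closed and convex, and each $f_i:\mathbf R^n\to\mathbf R$ has an $L$-Lipschitz gradient. For nonconvex components we take $X=\mathbf R^n$ and measure stationarity by the length of the SQP step:

$$d(x)=\arg\min_d\Big\{\max_{i\in P}\big[f_i(x)+\langle\nabla f_i(x),d\rangle\big]+\tfrac L2\|d\|^2\Big\},\qquad \chi(x)=L\|d(x)\|.\tag{1.2}$$

The K-T points of (1.1) are exactly the zeros of $\chi$.

Fletcher [2] supplemented the SQP step with a second-order correction in order to overcome the Maratos effect, and Zhou and Tits [3] used the correction within a nonmonotone line search. Wang and Wang [1] combined it with a trust region and the averaging technique of Zhang and Hager [4]. Their method also stops when the SQP step is short. The correction subproblem, (2.6) in [1], uses *new function values together with old gradients*. Accordingly, the experiments in [1] show about two evaluations of the functions for each evaluation of the gradients.

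This suggests two questions. How far can function values replace gradients in a globally convergent method? And how many evaluations of both kinds are needed altogether? We write NF for the number of evaluations of a single $f_i$, and NG for the number of evaluations of a single $\nabla f_i$.

Working-set methods such as [5] save many gradients in practice. For nonconvex problems, however, the standard worst-case guarantee is $O(K)$ full linearizations, and hence $O(pK)$ gradients [6,7]. Here $K=L\Gamma/\varepsilon^2$ and $\Gamma\ge F(x_0)-\inf F$.

For convex problems, let $Q=LR^2/\varepsilon$, where $R$ bounds the distance from $x_0$ to a solution. Nesterov's method [8, Section 2.3] needs $O(p\sqrt Q)$ evaluations. Carmon et al. [9] proved the lower bound $\Omega(pQ^{1/3}+\sqrt{pQ})$ on the total number and pointed out the gap. They later obtained $\tilde O(p\varepsilon^{-1/3}+\varepsilon^{-2})$ for 1-Lipschitz components with $L=R=1$ [10], which closes the gap when $p\ge\varepsilon^{-5/3}$. Gladin et al. [11] count values and subgradients separately for nonsmooth Lipschitz components.

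More is known for an *average* of $p$ functions. In the convex case, the complexity is $p+\sqrt{pQ}$ up to logarithms [12–14]. In the nonconvex case, the bound $O(p+p^{2/3}K)$ of [15] was improved to $O(p+p^{1/2}K)$ in [16].

In this paper we answer both questions for randomized methods. The results are collected in Table 1.

**Table 1.** Worst-case evaluation complexity over all dimensions, for large $K$ and $Q$.

| Problem and goal | NG | NF + NG |
|---|---|---|
| Nonconvex, $\chi(x)\le\varepsilon$ | $\Theta(p+p^{2/3}K)$ for $p\ge16$ | $\Theta(pK)$ |
| Convex on a ball, $F(x)-F^*\le\varepsilon$ | $\tilde\Theta(p+\sqrt{pQ})$ | $\tilde\Theta(pQ^{1/3}+\sqrt{pQ})$ |

The table contains eight bounds. The upper bound $O(pK)$ is classical, and the convex lower bound on NF + NG is that of [9]. The convex lower bound on NG adapts [14] to the case where function values are free. To our knowledge, the other five are new. In particular, a convex maximum needs essentially no more gradients than a convex average. A nonconvex maximum needs strictly more than a nonconvex average, because the exponent $2/3$ cannot be improved.

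The two columns are attained by different methods, and the methods for the first column use $\mathrm{NF}=O(p\cdot\mathrm{NG})$ values. We count evaluations, not arithmetic operations. No bound on $\|\nabla f_i\|$ is imposed: the upper bounds do not need one, and some of the hard instances have gradients that grow with $p$.

Section 2 states the algorithms and Section 3 analyzes their convergence. Section 4 proves the lower bounds, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\Pi_X$ is the projection onto $X$, $a_\pm=\max\{\pm a,0\}$, and $\Lambda$ is the unit simplex of $\mathbf R^p$. The constants in $O$, $\Omega$ and $\Theta$ are absolute, and a tilde hides logarithmic factors.

## 2. Algorithms

The first two methods are built from a single operation. Its data are a point $z\in X$, a stepsize $\eta>0$, numbers $a_i$ obtained from new function values, and vectors $g_i$ obtained from old gradients. Each $g_i$ has an error $e_i$, which costs one gradient evaluation to compute. We solve

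$$\begin{cases}\min\limits_{(w,\zeta)\in X\times\mathbf R}\ \zeta+\dfrac1{2\eta}\|w-z\|^2,\\[2mm] \text{s.t. } a_i+\langle g_i,w-z\rangle\le\zeta,\quad i\in P.\end{cases}\tag{2.1}$$

This has the form of the correction subproblem of [1,2], with a scalar matrix. Let $(w,\zeta)$ be its solution and $\lambda\in\Lambda$ a multiplier. We draw one index $i$ with probability $\lambda_i$, compute $e_i$, and set

$$z^+=\Pi_X(w-\eta e_i).\tag{2.2}$$

We call (2.1)–(2.2) a *sampled correction*. Correcting a stored gradient by one sample goes back to Johnson and Zhang [17]. Drawing a constraint according to dual weights is used, for example, in [18].

**Algorithm 2.1** (nonconvex components, few gradients).

*Step 0.* Choose $x_0$ and an integer $N\ge1$. Set $q=\lceil p^{1/3}\rceil$, $\eta=1/(84Lq^2)$ and $k=0$.

*Step 1.* If $q$ divides $k$, set $\tilde x=x_k$ and store all $\nabla f_i(\tilde x)$.

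*Step 2.* Starting from $z=x_k$, perform $336q^2$ successive sampled corrections with

$$a_i=f_i(z)+L\|z-x_k\|^2,\quad g_i=\nabla f_i(\tilde x)+2L(z-x_k),\quad e_i=\nabla f_i(z)-\nabla f_i(\tilde x).$$

*Step 3.* Let $x_{k+1}$ be the mean of the points $w$ found in Step 2, and set $k:=k+1$. If $k<N$, go to Step 1. Otherwise return one of $x_0,\dots,x_{N-1}$, chosen uniformly.

For convex components we couple each iterate with the point $\tilde x$, as in Allen-Zhu [12], and use the weights of Song et al. [13]. The additional ingredient is a midpoint gap $b_i$. It bounds the error of every stored gradient and is computed from function values alone.

**Algorithm 2.2** (convex components, few gradients).

*Step 0.* Choose $x_0\in X$. Let $\tilde x_0$ minimize $\max_i[f_i(x_0)+\langle\nabla f_i(x_0),x-x_0\rangle]+\frac L2\|x-x_0\|^2$ over $X$. Set $z=x_0$, $A_0=1$ and $s=1$.

*Step 1.* Set $A_s=A_{s-1}+\sqrt{pA_{s-1}}$, $\kappa=A_{s-1}/A_s$, $\tau=1-\kappa$ and $\eta=\kappa/(12L\tau)$. Set $\tilde x=\tilde x_{s-1}$ and store all $g_i=\nabla f_i(\tilde x)$.

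*Step 2.* Starting from the current $z$, perform $p$ successive sampled corrections. In each of them put $x=\kappa\tilde x+\tau z$ and

$$b_i=f_i(x)+f_i(\tilde x)-2f_i\Big(\frac{x+\tilde x}2\Big),\quad a_i=\frac{f_i(x)+\kappa b_i/2}{\tau},\quad e_i=\nabla f_i(x)-g_i.$$

*Step 3.* Let $\tilde x_s$ be the mean of the $p$ points $\kappa\tilde x+\tau w$. If $A_s\ge7Q$, return $\tilde x_s$. Otherwise set $s:=s+1$ and go to Step 1.

To save function values as well, we use the smoothing $S_\mu(v)=\mu\ln\sum_i\exp(v_i/\mu)$. It is convex and nondecreasing in $v$, nondecreasing in $\mu$, and satisfies

$$\max_iv_i\le S_\mu(v)\le\max_iv_i+\mu\ln p.$$

As in [10], we work in trust regions of radius about $\sqrt{\mu/L}$. Write $f=(f_1,\dots,f_p)$. Given $c,\bar x\in X$, $\rho\ge L/p$ and $\Delta,\xi>0$, put

$$\mu=2L\Delta^2,\quad Y=\{y\in X:\|y-c\|\le\Delta\},\quad \Phi(y)=S_\mu(f(y))+\tfrac\rho2\|y-\bar x\|^2.\tag{2.3}$$

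The next procedure minimizes $\Phi$ over $Y$. It keeps an affine minorant $l_i$ of each $f_i$, and works with the model

$$M(y)=S_\mu(l(y))+\tfrac\rho2\|y-\bar x\|^2.$$

One minorant is refreshed at a time, as in the incremental methods [19,20] for averages.

**Procedure** $\mathrm{TR}(c,\bar x,\rho,\Delta,\xi)$.

*Step 0.* For all $i\in P$, let $l_i$ be the linearization of $f_i$ at $c$.

*Step 1.* Repeat the following $16p$ times. Compute $y=\arg\min_YM$ and $\lambda=\nabla S_\mu(l(y))$. Draw $i$ with probability $\pi_i=(\lambda_i+1/p)/2$, put $\theta_i=1/(4p\pi_i)$, and replace $l_i$ by

$$(1-\theta_i)l_i+\theta_i\big[f_i(y)+\langle\nabla f_i(y),\cdot-y\rangle\big].$$

*Step 2.* Let $\bar y$ be the mean of these $16p$ points $y$. If $\Phi(\bar y)-\min_YM\le\rho\xi^2/2$, return $\bar y$. Otherwise go to Step 1.

The outer iteration is an accelerated proximal point scheme [21,22] with a prescribed schedule.

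**Algorithm 2.3** (convex components, few evaluations in total).

*Step 0.* Choose $x_0\in X$ and an integer $N\ge1$. Set $z_0=x_0$, $k=1$ and

$$\rho=L(\ln p+N/p),\qquad \Delta=R/\sqrt N,\qquad \xi=R/(40N).$$

*Step 1.* Set $\rho_k=\rho/k$, $\Delta_k=\Delta/k$, $\xi_k=\xi/k$, $\alpha_k=k^3-(k-1)^3$ and

$$c=\bar x_k=\big((k-1)^3x_{k-1}+\alpha_kz_{k-1}\big)/k^3.$$

*Step 2.* Compute $y=\mathrm{TR}(c,\bar x_k,\rho_k,\Delta_k,\xi_k)$. If $\|y-c\|\ge\Delta_k-\xi_k$, set $c=y$ and repeat Step 2.

*Step 3.* Set $x_k=y$ and $z_k=\Pi_X\big(z_{k-1}+\frac{\alpha_k}{9k}(x_k-\bar x_k)\big)$. If $k=N$, return $x_N$. Otherwise set $k:=k+1$ and go to Step 1.

Note that $\rho_k\ge L/p$, as the procedure requires. All three algorithms evaluate the components only at points of $X$.

## 3. Convergence analysis

The first assumption below is always in force. The other two describe the two problem classes.

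**Assumption 3.1.** Each $\nabla f_i$ is $L$-Lipschitz on $\mathbf R^n$.

**Assumption 3.2.** $X=\mathbf R^n$ and $F(x_0)-\inf F\le\Gamma$.

**Assumption 3.3.** Each $f_i$ is convex on $\mathbf R^n$, and (1.1) has a solution $x^*$ with $\|x_0-x^*\|\le R$. We write $F^*=F(x^*)$.

**Lemma 3.1.** *A sampled correction satisfies, for every $u\in X$,*

$$\zeta+\frac{\|w-z\|^2}{4\eta}\le\sum_i\lambda_i\Big[a_i+\langle g_i+e_i,u-z\rangle+\frac{3\eta}2\|e_i\|^2\Big]+\frac{\|z-u\|^2-\mathbb E\|z^+-u\|^2}{2\eta},\tag{3.1}$$

*where the expectation is over the drawn index.*

**Proof.** The optimality conditions of (2.1) give $\zeta=\sum_i\lambda_i[a_i+\langle g_i,w-z\rangle]$ and $\langle\sum_i\lambda_ig_i+(w-z)/\eta,u-w\rangle\ge0$. Hence

$$\zeta+\frac{\|w-z\|^2+\|w-u\|^2-\|z-u\|^2}{2\eta}\le\sum_i\lambda_i[a_i+\langle g_i,u-z\rangle].$$

Put $\bar e=\sum_i\lambda_ie_i$ and $\sigma^2=\sum_i\lambda_i\|e_i\|^2$. Since the projection is nonexpansive,

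$$\frac{\|w-u\|^2}{2\eta}\ge\frac{\mathbb E\|z^+-u\|^2}{2\eta}+\langle\bar e,z-u\rangle+\langle\bar e,w-z\rangle-\frac\eta2\sigma^2.$$

Finally, $\langle\bar e,w-z\rangle\ge-\eta\sigma^2-\|w-z\|^2/(4\eta)$. These three inequalities yield (3.1). □

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, Algorithm 2.1 returns a point $x$ with*

$$\mathbb E\chi(x)^2\le12L\Gamma/N.$$

*It uses $\mathrm{NG}=O(p+p^{2/3}N)$ and $\mathrm{NF}=O(p^{5/3}N)$. In particular, $N=\lceil12K\rceil$ gives $\mathbb E\chi(x)^2\le\varepsilon^2$ with $\mathrm{NG}=O(p+p^{2/3}K)$.*

**Proof.** Fix $k$ and condition on the past. The functions $\varphi_i=f_i+L\|\cdot-x_k\|^2$ are $L$-strongly convex and have $3L$-Lipschitz gradients. Let $\hat x$ minimize $\varphi=\max_i\varphi_i$, and put

$$\delta_k=F(x_k)-\varphi(\hat x)\ge\tfrac L2\|x_k-\hat x\|^2.$$

In Step 2 we have $a_i=\varphi_i(z)$, $g_i+e_i=\nabla\varphi_i(z)$ and $\|e_i\|\le\sigma:=L\|z-\tilde x\|$. Since $\eta\le1/(12L)$,

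$$\varphi(w)\le\zeta+\sigma\|w-z\|+\tfrac{3L}2\|w-z\|^2\le\zeta+\frac{\|w-z\|^2}{4\eta}+2\eta\sigma^2.$$

Lemma 3.1 with $u=\hat x$, together with strong convexity, now gives

$$\varphi(w)-\varphi(\hat x)\le-\frac L2\|z-\hat x\|^2+\frac72\eta\sigma^2+\frac{\|z-\hat x\|^2-\mathbb E\|z^+-\hat x\|^2}{2\eta}.$$

By the choice of $\eta$,

$$\frac72\eta\sigma^2\le\frac L{8q^2}\big(\|z-\hat x\|^2+\|\hat x-x_k\|^2+\|x_k-\tilde x\|^2\big).$$

Average over the $336q^2$ corrections. Since $1/(2\eta\cdot336q^2)=L/8$ and $\varphi$ is convex,

$$\mathbb E\varphi(x_{k+1})-\varphi(\hat x)\le\frac L4\|x_k-\hat x\|^2+\frac L{8q^2}\|x_k-\tilde x\|^2.$$

Consequently,

$$\mathbb E\big[F(x_{k+1})+L\|x_{k+1}-x_k\|^2\big]\le F(x_k)-\frac{\delta_k}2+\frac L{8q^2}\|x_k-\tilde x\|^2.\tag{3.2}$$

The vector $x_k-\tilde x$ is a sum of fewer than $q$ immediately preceding steps. Thus $\sum_k\|x_k-\tilde x\|^2\le q^2\sum_k\|x_{k+1}-x_k\|^2$, and summing (3.2) yields $\sum_{k<N}\mathbb E\delta_k\le2\Gamma$.

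For $d=d(x_k)$, strong convexity in (1.2) gives $\max_i[f_i(x_k)+\langle\nabla f_i(x_k),d\rangle]\le F(x_k)-L\|d\|^2$. Therefore

$$\varphi(x_k+d/3)\le F(x_k)-\tfrac L3\|d\|^2+\tfrac L6\|d\|^2,$$

so that $\chi(x_k)^2\le6L\delta_k$. This proves the estimate. The counts are $\mathrm{NG}\le p\lceil N/q\rceil+336q^2N$ and $\mathrm{NF}\le336pq^2N$. □

**Theorem 3.2.** *Under Assumptions 3.1 and 3.3, Algorithm 2.2 returns a point $x\in X$ with $\mathbb EF(x)-F^*\le\varepsilon$. It uses*

$$\mathrm{NG}=O\big(p\ln\ln(8p)+\sqrt{pQ}\big),\qquad \mathrm{NF}=O(p\cdot\mathrm{NG}).$$

**Proof.** We first show that

$$\frac{\|e_i\|^2}{4L}\le b_i\le f_i(\tilde x)-f_i(x)-\langle\nabla f_i(x),\tilde x-x\rangle.\tag{3.3}$$

Let $x'=(x+\tilde x)/2$. The right inequality follows from $f_i(x')\ge f_i(x)+\langle\nabla f_i(x),x'-x\rangle$. For the left one, recall from [8, Theorem 2.1.5] that

$$f_i(u)\ge f_i(x')+\langle\nabla f_i(x'),u-x'\rangle+\tfrac1{2L}\|\nabla f_i(u)-\nabla f_i(x')\|^2.$$

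Add this for $u=x$ and $u=\tilde x$, and use $\|v\|^2+\|v'\|^2\ge\frac12\|v-v'\|^2$.

Now let $y=\kappa\tilde x+\tau w=x+\tau(w-z)$. By (3.3),

$$\tau\langle e_i,w-z\rangle\le\frac{\kappa b_i}2+\frac{2L\tau^2}\kappa\|w-z\|^2.$$

Hence, for every $i$, including those that were not sampled,

$$f_i(y)\le\tau\big[a_i+\langle g_i,w-z\rangle\big]+\frac{5L\tau^2}{2\kappa}\|w-z\|^2\le\tau\Big(\zeta+\frac{\|w-z\|^2}{4\eta}\Big).$$

Also $\frac32\tau\eta\|e_i\|^2\le\kappa b_i/2$. Lemma 3.1 with $u=x^*$ therefore gives

$$F(y)\le\sum_i\lambda_i\big[f_i(x)+\tau\langle\nabla f_i(x),x^*-z\rangle+\kappa b_i\big]+\frac{6L\tau^2}\kappa\big(\|z-x^*\|^2-\mathbb E\|z^+-x^*\|^2\big).$$

We have $\tau(x^*-z)=\tau(x^*-x)+\kappa(\tilde x-x)$. By convexity and (3.3), each square bracket is thus at most

$$\tau f_i(x^*)+\kappa f_i(\tilde x)\le\tau F^*+\kappa F(\tilde x).$$

This bound does not involve $\lambda$, so the multipliers may change arbitrarily from one correction to the next.

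Average over the $p$ corrections and multiply by $A_s$, noting that $A_s\tau^2/\kappa=p$. If $z_s$ denotes the value of $z$ after the $s$th execution of Step 2, with $z_0=x_0$, we find that

$$\mathbb E\big[A_s(F(\tilde x_s)-F^*)+6L\|z_s-x^*\|^2\big]$$

is nonincreasing in $s$. Step 0 ensures $F(\tilde x_0)-F^*\le LR^2/2$. Hence $\mathbb EF(\tilde x_s)-F^*\le7LR^2/A_s$.

From $A_s\ge\sqrt{pA_{s-1}}$ we get $A_s\ge p^{1-2^{-s}}$, which is at least $p/2$ once $s\ge\log_2\log_2p$. When $A_{s-1}\ge p/2$, we have $A_s\le4A_{s-1}$, and so $\sqrt{A_s}-\sqrt{A_{s-1}}\ge\sqrt p/3$. The algorithm therefore stops with $s=O(\ln\ln(8p)+\sqrt{Q/p})$. Each value of $s$ costs $2p$ gradients and $O(p^2)$ function values. □

We turn to Algorithm 2.3. The point of the next lemma is that, inside the trust region, the error of the model is controlled by the *average* error of the minorants under the current multipliers.

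**Lemma 3.2.** *Under Assumptions 3.1 and 3.3, Procedure TR terminates almost surely and returns $\bar y\in Y$ with $\Phi(\bar y)-\min_Y\Phi\le\rho\xi^2/2$. Its expected number of evaluations is*

$$O\Big(p\ln\Big(2+\frac{L\Delta^2}{\rho\xi^2}\Big)\Big).$$

**Proof.** Since $\theta_i\le1/2$, each $l_i$ is a convex combination of linearizations at points of $Y$. Thus $h_i=f_i-l_i$ is nonnegative on $\mathbf R^n$, and $h_i\le2L\Delta^2=\mu$ on $Y$. In particular $M\le\Phi$, so the stopping test guarantees the stated accuracy. As $h_i$ is nonnegative with an $L$-Lipschitz gradient, we also have $\|\nabla h_i\|^2\le2Lh_i$.

Consider one update, and put $D=M(y)=\min_YM$. Using $\exp(t)\le1+2t$ on $[0,1]$, we obtain

$$\Phi(y)-D=\mu\ln\sum_i\lambda_i\exp(h_i(y)/\mu)\le2\sum_i\lambda_ih_i(y).\tag{3.4}$$

Let $M^+$ be the updated model and $D^+$ its minimum over $Y$. The gradient inequality for $S_\mu$ at $l(y)$ and the optimality of $y$ give, for $u\in Y$,

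$$M^+(u)\ge D+\tfrac\rho2\|u-y\|^2+\lambda_i\theta_i\big[h_i(y)+\langle\nabla h_i(y),u-y\rangle\big].$$

Since $\lambda_i\theta_i\le1/(2p)\le\rho/(2L)$, minimizing the right side yields

$$D^+\ge D+\lambda_i\theta_ih_i(y)\Big(1-\frac{\lambda_i\theta_iL}\rho\Big)\ge D+\tfrac12\lambda_i\theta_ih_i(y).$$

Thus $D$ never decreases, and (3.4) gives

$$\mathbb ED^+-D\ge\frac1{8p}\sum_i\lambda_ih_i(y)\ge\frac{\Phi(y)-D}{16p}.\tag{3.5}$$

Let the procedure run without stopping, and put $\Phi^*=\min_Y\Phi$. Initially $\Phi^*-D\le L\Delta^2/2$. By (3.5), each execution of Step 1 at least halves $\mathbb E(\Phi^*-D)$. Let $D'$ and $D''$ be the values of $D$ before and after the $s$th execution. Summing (3.5) and using the convexity of $\Phi$, we get

$$\mathbb E\big[\Phi(\bar y)-D''\big]\le\mathbb E[D''-D']\le\mathbb E[\Phi^*-D']\le2^{-s}L\Delta^2.$$

By Markov's inequality, the $s$th test fails with probability at most $2^{1-s}L\Delta^2/(\rho\xi^2)$. Each of Steps 0–2 costs $O(p)$ evaluations, and the result follows. □

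**Theorem 3.3.** *Under Assumptions 3.1 and 3.3, Algorithm 2.3 terminates almost surely, and its output satisfies*

$$F(x_N)-F^*\le14LR^2\Big(\frac{\ln p}{N^3}+\frac1{pN^2}\Big).\tag{3.6}$$

*The expected number of evaluations is $O(pN\ln(2N))$. In particular, for $Q\ge1$, an $\varepsilon$-optimal point is obtained with*

$$\mathbb E(\mathrm{NF}+\mathrm{NG})=O\Big(\big(p(Q\ln p)^{1/3}+\sqrt{pQ}\big)\ln(2+Q\ln p)\Big).$$

**Proof.** Put $\mu_k=2L\Delta_k^2$, $F_k=S_{\mu_k}\circ f$ and $\Phi_k=F_k+\frac{\rho_k}2\|\cdot-\bar x_k\|^2$. Let $\hat x$ minimize $\Phi_k$ over $X$, and put $r_k=\|\hat x-\bar x_k\|$.

In each call of TR, the output $y$ lies within $\xi_k$ of the minimizer $\hat y$ of $\Phi_k$ over $Y$, by strong convexity. When Step 2 ends, we therefore have $\|\hat y-c\|<\Delta_k$, and hence $\hat y=\hat x$. It follows that

$$\|x_k-\hat x\|\le\xi_k,\qquad F_k(x_k)\le F_k(\hat x)+\rho_k\big(r_k\xi_k+\xi_k^2/2\big).\tag{3.7}$$

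*(1) The rate.* Define $V_0=\frac12\|x_0-x^*\|^2$ and

$$V_k=\frac{k^3}{9\rho}\big(F_k(x_k)-F^*\big)+\frac12\|z_k-x^*\|^2.$$

We prove by induction that

$$V_k+\frac{k^2r_k^2}{36}\le V_{k-1}+\frac{R^2}N.\tag{3.8}$$

Put $g=\rho_k(\bar x_k-\hat x)$ and $\hat z=z_{k-1}-\alpha_kg/(9\rho)$. Let $\hat V$ be $V_k$ with $(\hat x,\hat z)$ in place of $(x_k,z_k)$.

We have $F_k(u)\ge F_k(\hat x)+\langle g,u-\hat x\rangle$ on $X$. Apply this at $x_{k-1}$ with weight $(k-1)^3$, and at $x^*$ with weight $\alpha_k\le3k^2$. Since $F_k\le F_{k-1}$ for $k\ge2$, and $F_k(x^*)\le F^*+\mu_k\ln p$, we obtain

$$\hat V-V_{k-1}\le\frac{k^3\langle g,\hat x-\bar x_k\rangle}{9\rho}+\frac{\alpha_k^2\|g\|^2}{162\rho^2}+\frac{\alpha_k\mu_k\ln p}{9\rho}\le-\frac{k^2r_k^2}{18}+\frac{2R^2}{3N}.$$

The induction hypothesis now gives $\hat V+k^2r_k^2/18\le\frac32R^2$. Both terms of $\hat V$ are nonnegative, so

$$\|\hat z-x^*\|\le2R,\qquad kr_k\le6R.\tag{3.9}$$

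By (3.7), $\|z_k-x^*\|\le\|\hat z-x^*\|+\xi/3$, and

$$V_k-\hat V\le\frac{kr_k\xi+\xi^2/2}9+\frac{2R\xi}3+\frac{\xi^2}{18}\le\frac{k^2r_k^2}{36}+\frac{R^2}{3N}.$$

This proves (3.8). Summing it gives $V_N\le\frac32R^2$, which implies (3.6). It also gives

$$\sum_{k=1}^Nk^2r_k^2\le54R^2.\tag{3.10}$$

*(2) The number of trust regions.* The bound (3.9) uses only the first $k-1$ iterations. It implies $2\xi_kr_k+\xi_k^2\le\Delta_k^2/2$.

Consider a call with $\Delta_k<\|c-\hat x\|\le r_k$. Then $\|\hat y-c\|=\Delta_k$ and $\langle c-\hat y,\hat x-\hat y\rangle\le0$. Otherwise a short move from $\hat y$ towards $\hat x$ would stay in $Y$ and decrease $\Phi_k$. Thus $\|\hat y-\hat x\|^2\le\|c-\hat x\|^2-\Delta_k^2$, and so

$$\|y-\hat x\|^2\le\|c-\hat x\|^2-\Delta_k^2/2.$$

Initially $\|c-\hat x\|=r_k$. After at most $2r_k^2/\Delta_k^2$ calls, the trust region therefore contains $\hat x$. Since $3\xi_k<\Delta_k$, at most two more calls end Step 2.

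By (3.10), there are at most $110N$ calls altogether. In each of them $L\Delta_k^2/(\rho_k\xi_k^2)=O(N^2)$, so Lemma 3.2 bounds its conditional expected cost by $O(p\ln(2N))$. For the last assertion, take $N=\lceil(28Q\ln p)^{1/3}+(28Q/p)^{1/2}\rceil$. □

**Remark 3.1.** The remaining upper bound of Table 1 is attained by the iteration $x_{k+1}=x_k+d(x_k)$, for which $F(x_{k+1})\le F(x_k)-\chi(x_k)^2/(2L)$. By Markov's inequality, all our guarantees in expectation yield a fixed budget of the same order and success probability at least $3/4$.

## 4. Lower bounds

A *method* adaptively chooses pairs $(i,x)\in P\times X$, asks for $f_i(x)$ or $\nabla f_i(x)$, and finally outputs a point of $X$. It may use random numbers and unlimited arithmetic, and it is stopped if it would exceed its budget. We take $x_0=0$. The total number of evaluations is at most some integer $N_0$. This number is arbitrary and affects only the dimension of the hard instances.

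The instances are chains in hidden random directions, as in [9,14,23]. We need a version of this technique in which function values are free. Let $v_1,\dots,v_J$ be independent uniform unit vectors in mutually orthogonal coordinate subspaces of dimension $n'$. Write $x^{(a)}$ for the component of $x$ in the $a$th subspace. A player submits $N$ points, called *probes*. After each probe $x$, the player sees all the numbers $\langle v_a,x\rangle$ and may *open*, that is, learn, any of the vectors.

**Lemma 4.1.** *Let $\gamma>0$ and $n'\ge N+10JN/\gamma^2$. With probability at least $9/10$, every probe $x$ satisfies*

$$|\langle v_a,x\rangle|\le\gamma\|x^{(a)}\|\quad\text{for all }v_a\text{ not opened before that probe.}\tag{4.1}$$

**Proof.** Fix $a$. Orthonormalize the components $x^{(a)}$ of the successive probes into $o_1,\dots,o_N$, adding a new direction by a fixed rule in case of linear dependence.

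While $v_a$ is unopened, $o_l$ is determined by the numbers $\langle v_a,o_{l'}\rangle$, $l'<l$, and by randomness independent of $v_a$. Given these, the rest of $v_a$ is rotationally invariant in a space of dimension at least $n'-N$. Hence the sum of $\langle v_a,o_l\rangle^2$, over the probes made before $v_a$ is opened, has expectation at most $N/(n'-N)$.

By Markov's inequality, all $J$ sums are at most $\gamma^2$ with probability at least $9/10$. This implies (4.1). □

We use the lemma as follows. A player runs the method and treats its query points and its output as probes. The player answers each query by a formula that uses only available information and is correct whenever (4.1) holds. On that event the simulated run is the true run. A failure probability proved for the random instance then holds for some fixed instance.

**Lemma 4.2.** *Let $T\ge20$, and let $i_1,\dots,i_T$ be independent and uniform in $P$. Suppose that stages $1,\dots,T$ occur in order, and that stage $j$ ends with its first query of component $i_j$. Suppose also that no earlier answer gives information on $i_j$, apart from the failure of the previous queries of that stage. Then, with probability at least $9/10$, the stages take more than $pT/8$ queries.*

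**Proof.** If the method stops, let it continue by cycling through the components. Given the past, each stage takes more than $p/2$ queries with probability at least $1/2$. By Hoeffding's inequality, at least $T/4$ stages do so, except with probability $\exp(-T/8)<1/10$. □

Part (1) of the next theorem is due to Carmon et al. [9]. We include its short proof in the present model.

**Theorem 4.1.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $Q\ge c_2$, and let a method have one of the budgets*

1. $\mathrm{NF}+\mathrm{NG}\le c_1(pQ^{1/3}+\sqrt{pQ})$;
2. $\mathrm{NG}\le c_1(p+\sqrt{pQ})$.

*Then there is an instance with $X=\{x:\|x\|\le R\}$, satisfying Assumptions 3.1 and 3.3, on which the output has $F(x)-F^*>\varepsilon$ with probability at least $4/5$.*

**Proof.** Given hidden vectors $v_1,\dots,v_T$ and $r>0$, put $\xi_0=r$, $\xi_j=\langle v_j,x\rangle$, and

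$$\ell_j(x)=\frac L8\Big(\xi_{j-1}-\xi_j-\frac r{4T}\Big)_+^2,\qquad j=1,\dots,T.$$

Any sum of distinct $\ell_j$ is convex, has an $L$-Lipschitz gradient, and vanishes at $r\sum_jv_j$.

Take $\gamma=r/(8TR)$. Under (4.1), $\ell_j$ and its gradient vanish if $v_{j-1}$ and $v_j$ are both unopened. If $v_T$ is unopened, the arguments of the positive parts add up to at least $r/2$, and so

$$\sum_j\ell_j(x)\ge\frac{Lr^2}{32T}.\tag{4.2}$$

(1) Take $r=R/\sqrt T$ and $f_i=\sum_{j:\,i_j=i}\ell_j$, so that $F^*=0$. The player opens $v_j$ at the end of stage $j$. By Lemmas 4.1 and 4.2, with probability at least $4/5$, an output produced within $pT/8$ queries satisfies (4.2). Then

$$F(x)\ge\frac{LR^2}{32T^2\min\{T,p\}}.$$

It remains to choose $T=\lfloor\max\{(Q/64)^{1/3},(Q/(64p))^{1/2}\}\rfloor$.

(2) Suppose first that $Q\ge36p$. Take $T=\lfloor\frac16\sqrt{Q/p}\rfloor$ and $r=R/\sqrt{pT}$. Let each $f_i$ be a full sum $\sum_j\ell_j$ with its own hidden vectors, so that again $F^*=0$. Values are answered from the inner products. A gradient query opens the next vector of that component. If $\mathrm{NG}<pT$, some component satisfies (4.2) at the output, and $F(x)\ge LR^2/(32pT^2)>\varepsilon$.

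If $Q<36p$, take $f_i(x)=4\varepsilon(1-\sqrt p\langle v_i,x\rangle/R)$ and $\gamma=1/(2\sqrt p)$. Then $F^*\le0$. If $\mathrm{NG}<p$, some $v_i$ remains unopened, and $F(x)\ge2\varepsilon$. □

**Theorem 4.2.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $K\ge c_2$, and let a method have one of the budgets*

1. $\mathrm{NF}+\mathrm{NG}\le c_1pK$;
2. $\mathrm{NG}\le c_1(p+p^{2/3}K)$, *where $p\ge16$.*

*Then there is an instance satisfying Assumptions 3.1 and 3.2 on which the output has $\chi(x)>\varepsilon$ with probability at least $4/5$.*

The proof occupies the rest of this section. Call $x$ a *$\beta$-K-T point* if some $\lambda\in\Lambda$ satisfies

$$\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|\le\beta,\qquad\sum_i\lambda_i\big(F(x)-f_i(x)\big)\le\beta.\tag{4.3}$$

Below, $C$ denotes absolute constants, and $\alpha\in(0,1/2)$ is an absolute constant that is sufficiently small in relation to them.

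Both instances have a part $G$ that is common to all components. Fix a $C^\infty$ function $s$ with $s=0$ on $(-\infty,0]$, $s=1$ on $[1,\infty)$, and $s'>0$ on $(0,1)$. Define

$$W(r)=s\Big(\frac{r-0.1}{0.4}\Big),\qquad b(r)=1-s\Big(\frac{r-0.2}{0.2}\Big),\qquad V(r)=s\Big(\frac{r-0.2}{10}\Big).$$

Choose $c_0\in(0,1]$ such that $W'\ge c_0$ on $[0.2,0.4]$, and $V,V'\ge c_0$ on $[0.4,5]$.

The variable $y=(y_1,\dots,y_T)$ consists of $T$ blocks. Block $j$ has a hidden target $u_j$ with $1\le\|u_j\|\le\sqrt2$. Put $r_j=\|y_j-u_j\|$, $r_0=0$, and

$$G(y)=\sum_{j=1}^T\big[W(r_j)+(\|y_j\|-2)_+^2\big]+\sum_{j=1}^{T-1}b(r_{j+1})\big(V(r_j)-1\big).\tag{4.4}$$

Then $G(0)=T$ and $G\ge-T$. Each term has a $C$-Lipschitz gradient and involves at most two neighbouring blocks, so $\nabla G$ is $C$-Lipschitz. Near a point at which $r_j>1/2$ for all $j>k$, the function $G$ is determined by $u_1,\dots,u_k$.

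For $r_j>0$, let $\partial_j$ denote the derivative in the unit direction $(y_j-u_j)/r_j$. We say that $y$ *has front $k$* if $r_j\le0.2$ for $j\le k$, and $0.4<r_j<5$ for $j>k$.

**Lemma 4.3.** *We always have $\partial_jG\ge0$. If $\partial_jG<c_0$ for every $j$ with $r_j>0.2$, then $y$ has a front $k\in\{0,\dots,T\}$.*

**Proof.** The terms containing $W$, $V$ and $b$ are nondecreasing in each $r_j$. Moreover,

$$\partial_j(\|y_j\|-2)_+^2\ge2(\|y_j\|-2)_+\frac{\|y_j\|-\sqrt2}{\|y_j\|+\sqrt2}.$$

The right side is nonnegative, and it is at least 1 when $r_j\ge5$. Thus $\partial_jG\ge c_0$ if $r_j\in[0.2,0.4]$, if $r_j\ge5$, or if $r_j\in[0.4,5]$ and $r_{j+1}\le0.2$. Under the hypothesis, $r_j>0.2$ therefore implies $r_j\in(0.4,5)$ and, when $j<T$, also $r_{j+1}>0.2$. □

**The first instance.** Let the $u_j$ be independent uniform unit vectors, and let the $i_j$ be as in Lemma 4.2. Define

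$$f_i=G+\alpha\sum_{j:\,i_j=i}b(r_{j-1})V(r_j).\tag{4.5}$$

**Lemma 4.4.** *Every $\alpha^3$-K-T point of (4.5) has $r_T\le0.2$.*

**Proof.** At most two of the added terms involve $y_j$. Thus (4.3) gives $\partial_jG\le C\alpha<c_0$, and $y$ has a front $k$.

Suppose that $k<T$. Then all components equal $G$ at $y$, except that component $i_{k+1}$ exceeds $G$ by at least $\alpha c_0$. Its multiplier is therefore at least $1-\alpha^2/c_0\ge1/2$. Since all $b'(r_j)$ vanish,

$$\sum_i\lambda_i\partial_{k+1}f_i\ge\alpha c_0/2>\alpha^3,$$

which contradicts (4.3). □

**The second instance.** Here each target is divided among $m^2$ components. To pull $y_j$ towards it with unit force, each of these components needs a gradient of length $m$. Smoothness allows such a gradient to build up over a distance of order $m$ in an extra variable $t$. About $m$ groups of components are thus in use at once, which leads to $p\approx m^3$.

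Let $m\ge1$ be an integer. Block $j$ contains hidden vectors $v_{j0},v_{j1},\dots,v_{jm^2}$ in orthogonal subspaces, as in Lemma 4.1, and

$$u_j=v_{j0}+\frac1m\sum_{l=1}^{m^2}v_{jl}.$$

We use three auxiliary functions.

- $A:\mathbf R\to[0,1]$ is a fixed smooth function that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$.
- $\vartheta$ is a fixed smooth odd function that is the identity on $[-5,5]$, concave and nondecreasing on $[0,\infty)$, and eventually constant.
- $\omega$ is even and $6m$-periodic, with $\omega(0)=0$ and $\omega'(t)=(\min\{1,t-1,3m-t\})_+$ on $[0,3m]$. Thus $\omega\ge0$, $\omega=0$ on $[-1,1]$, and $\omega(t)\ge|t|-3/2$ for $|t|\le2m$.

For $1\le j\le T$, $1\le l\le m^2$ and $1\le c\le\min\{T,6m\}$, define

$$H_{jl}=m^2A\Big(\frac{t-j}m\Big)\vartheta\Big(\frac{1/m-\langle v_{jl},y_j\rangle}m\Big),\qquad\psi_{cl}=-\omega(t-c)+\sum_{j\equiv c\ (\mathrm{mod}\ 6m)}H_{jl}.$$

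For each $t$, at most one index in the last sum satisfies $|t-j|<2m$. The other terms vanish together with their derivatives. Note also that $1/m-\langle v_{jl},y_j\rangle=\langle v_{jl},u_j-y_j\rangle$. Next put

$$U_j=\big(\tfrac12\|y_j\|^2-\langle v_{j0},y_j\rangle\big)\big(1-s(\|y_j\|-7)\big),\qquad\Psi=\sum_{j=1}^Tb(r_{j-1})\big(1-b(r_j)\big)U_j.$$

The components are the functions

$$f_{\psi,\pm}(t,y)=G\pm\alpha\Big(t-1-\sum_{j=1}^Tb(r_j)\Big)+\alpha^2\psi,\qquad\psi\in\{0,\Psi\}\cup\{\psi_{cl}\}.\tag{4.6}$$

There are $4+2m^2\min\{T,6m\}$ of them. Their gradients are $C$-Lipschitz. In particular, the factor $m^2$ in $H_{jl}$ cancels in all second derivatives.

**Lemma 4.5.** *Every $\alpha^3$-K-T point of (4.6) has $r_T\le0.2$.*

**Proof.** Put $\lambda_\psi=\lambda_{\psi,+}+\lambda_{\psi,-}$ and $\bar\psi=\max_\psi\psi\ge0$. Since

$$F=G+\alpha\Big|t-1-\sum_jb(r_j)\Big|+\alpha^2\bar\psi,$$

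condition (4.3) gives

$$\sum_\psi\lambda_\psi\psi_-\le\sum_\psi\lambda_\psi(\bar\psi-\psi)\le\alpha.\tag{4.7}$$

Write $\lambda_{jl}=\lambda_{\psi_{cl}}$ for $j\equiv c$. If $H_{jl}\ne0$, then $\psi_{cl}=H_{jl}-\omega(t-j)\le H_{jl}$. Therefore

$$\lambda_\Psi\Psi_-+\sum_{j,l}\lambda_{jl}(H_{jl})_-\le\alpha.\tag{4.8}$$

*(1) There is a front.* The number $a\vartheta'(a)$ always lies between 0 and $\vartheta(a)$. Hence $\partial_jH_{jl}\ge-5(H_{jl})_-$ when $r_j>0.2$. Also $|\partial_j\Psi|+|b'(r_j)|\le C$. From (4.3) and (4.8) we obtain $\partial_jG\le C\alpha<c_0$ for these $j$.

By Lemma 4.3, $y$ has a front $k$. Suppose that $k<T$. All $b'(r_j)$ vanish, and

$$\sum_jb(r_j)=k,\qquad\Psi=U_{k+1},\qquad H_{jl}=mA\Big(\frac{t-j}m\Big)\langle v_{jl},u_j-y_j\rangle.\tag{4.9}$$

*(2) We have $|t-k-1|\le1$.* Suppose not. By (4.3), the components whose sign is opposite to that of $t-k-1$ then have total multiplier at most $\alpha^2/2$. By (4.9), $|\partial\psi/\partial t|\le C$ for every $\psi$. The $t$-component of $\sum\lambda_i\nabla f_i$ thus has modulus at least $\alpha(1-\alpha^2)-C\alpha^2>\alpha^3$, a contradiction.

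*(3) We have $\bar\psi\ge0.04$.* Take $j=k+1$ and $c\equiv j$. By (2), $\psi_{cl}=1-m\langle v_{jl},y_j\rangle$. Since $\|y_j\|<7$ and $\|u_j\|^2=2$,

$$\Psi+\frac1{m^2}\sum_l\psi_{cl}=\tfrac12\|y_j\|^2-\langle u_j,y_j\rangle+1=\tfrac12r_j^2\ge0.08.$$

*(4) The multipliers cannot sum to one.* Call $\psi$ *high* if $\psi\ge0.02$. By (3) and (4.7), the high functions have total multiplier at least $1-50\alpha\ge1/2$.

If $\Psi$ is high, attach it to block $k+1$. Attach each high $\psi_{cl}$ to the unique block $j\equiv c$ with $H_{jl}>0$. For this block,

$$H_{jl}\ge0.02+(|t-j|-3/2)_+\ge\frac{1+|t-j|}{125}.$$

By (2), a high $\Psi$ is also at least $(1+|t-j|)/125$, with $j=k+1$. Let $\nu_j$ be the total multiplier of the high functions attached to block $j$.

Put $E_j=\langle\sum_i\lambda_i\nabla_{y_j}f_i,\,y_j-u_j\rangle$. Since all $r_j<5$, we have $\sum_jE_j^2\le25\alpha^6$. By (4.9), $\langle\nabla_{y_j}H_{jl},y_j-u_j\rangle=H_{jl}$. The function $U_j$ is convex on $\|y_j\|\le7$ and vanishes at $u_j$, so $\langle\nabla U_j,y_j-u_j\rangle\ge U_j$. Together with $\partial_jG\ge0$, these facts give

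$$\frac{E_j}{\alpha^2}\ge\sum_l\lambda_{jl}H_{jl}+\mathbf 1_{\{j=k+1\}}\lambda_\Psi\Psi\ge\frac{1+|t-j|}{125}\,\nu_j-n_j.$$

Here $n_j\ge0$ collects the negative parts, and $\sum_jn_j\le\alpha$ by (4.8). Since $\sum_j(1+|t-j|)^{-2}\le4$, the Cauchy–Schwarz inequality yields

$$\sum_j\nu_j\le125(10\alpha+\alpha)<\tfrac12.$$

This contradiction shows that $k=T$. □

**Proof of Theorem 4.2.** Both instances have $C_1$-Lipschitz gradients for an absolute constant $C_1\ge1$, and both satisfy $F(0)-\inf F\le4T$. We first work with $L=C_1$.

Suppose that $\chi(x)\le\alpha^3/2$. Let $d=d(x)$, and let $\lambda$ be a multiplier in (1.2). Then

$$\Big\|\sum_i\lambda_i\nabla f_i(x+d)\Big\|\le2C_1\|d\|,\qquad F(x+d)-\sum_i\lambda_if_i(x+d)\le C_1\|d\|^2.$$

Thus $x+d$ is an $\alpha^3$-K-T point. By Lemmas 4.4 and 4.5, $r_T\le0.2+\|d\|<1/2$ at $x$. It therefore suffices to show that the output has $r_T>1/2$.

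We apply Lemma 4.1 with $\gamma=1/2$. Under (4.1), an unopened vector $v_a$ satisfies

$$\|x^{(a)}-\beta v_a\|^2\ge\tfrac34\beta^2\quad\text{for every }\beta>0.\tag{4.10}$$

(1) Use the instance (4.5), and open $u_j$ at the end of stage $j$. During stage $k+1$, (4.10) gives $r_j>1/2$ for all $j>k$. A query with $i\ne i_{k+1}$ can then be answered from $u_1,\dots,u_k$ and $i_1,\dots,i_k$. A query with $i=i_{k+1}$ needs only $u_{k+1}$ in addition. By Lemmas 4.1 and 4.2, an output produced within $pT/8$ queries has $r_T>1/2$ with probability at least $4/5$.

(2) Use the instance (4.6) with the largest $m$ such that $4+2m^2\min\{T,6m\}\le p$. Such an $m$ exists because $p\ge16$. Repeat components so as to have exactly $p$ of them. Maximality gives $m^2T=\Omega(p)$ and $m^3=\Omega(p)$, and hence

$$m^2T=\Omega(p+p^{2/3}T).\tag{4.11}$$

The player opens vectors by the following rules.

- Initially block 0 is declared *solved*, and $v_{10}$ is opened.
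- A gradient query of $f_{\psi_{cl},\pm}$ opens $v_{jl}$ for the block $j\equiv c$ with $|t-j|<2m$, if there is one.
- Block $j$ becomes solved as soon as block $j-1$ is solved and at least half of $v_{j1},\dots,v_{jm^2}$ are open. The player then opens the rest of them, and also $v_{j+1,0}$ if $j<T$.

Suppose that exactly blocks $0,\dots,k$ are solved when a probe is made. By (4.10), $r_{k+1}^2\ge3/8$ if $k<T$, and $r_j^2\ge3/4$ for $j>k+1$. Near the probe, the functions $G$, $\sum_jb(r_j)$ and $\Psi$ are thus determined by $u_1,\dots,u_k$ and $v_{k+1,0}$, all of which are known. The value of $H_{jl}$ requires only an inner product, and its gradient requires only the vector opened by the query. Every query can therefore be answered.

Each gradient query directly opens at most one vector, so solving all blocks takes at least $m^2T/2$ gradient queries. With fewer of them, the output has $r_T>1/2$ with probability at least $9/10$.

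Finally, replace $f_i(x)$ by $(L\sigma^2/C_1)f_i(x/\sigma)$, where $\sigma=2C_1\varepsilon/(L\alpha^3)$. The new components satisfy Assumption 3.1. The condition $\chi\le\varepsilon$ for them corresponds to $\chi\le\alpha^3/2$ for the old ones. Assumption 3.2 holds with $T=\lfloor\alpha^6K/(16C_1)\rfloor$, which is at least 20 for large $K$. Together with (4.11), this proves both parts. □

## 5. Conclusions

The second-order correction was designed to restore fast local convergence. We have shown that it also improves global complexity. Combined with sampling from its multipliers, it attains the optimal number of gradient evaluations for smooth nonconvex minimax problems, and the optimal number up to a factor $\ln\ln p$ for convex ones. A trust-region method that refreshes one linearization at a time attains, up to logarithms, the optimal total number of evaluations in the convex case.

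Three matters remain open. First, we do not know whether a single method can attain both columns of Table 1 for all $p$. Second, our methods solve a convex subproblem for each sampled gradient, so they are aimed at problems with expensive components, and their practical performance has not been tested. Third, smaller bounds may be possible when the dimension or the size of the gradients is restricted.
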